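# HOW MANY CATEGORIES CAN PARAMETER EXPANSION HANDLE IN A CUMULATIVE PROBIT MODEL?

Claude

*Autonomous unpublished manuscript*

Rescaling the latent variables removes the large-sample degeneracy of data augmentation for the cumulative probit model with three categories, but not with four. We determine how far other groups of working parameters can go. The first cutpoint is fixed at zero. We allow any Lie group that acts smoothly on an $N$-dimensional latent variable, in the same way for every observation and without reference to the data. The working prior is either fixed and proper, or the Haar measure when this gives a well-defined procedure. In this class, a locally consistent procedure exists if and only if the number of categories is at most $N+4$. If the group has to preserve the open set on which the latent variable lives, the bound is five for every $N$, and it is again attained.

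*Key words and phrases:* Lie group, local consistency, Markov chain Monte Carlo, parameter expansion, probit model.

## 1. Introduction

The cumulative probit model for a response $y\in\{1,\dots,c\}$, $c\ge3$, and a covariate $x\in\mathbb R^p$ is

$$P(y\le j\mid x)=\Phi(\alpha_j+\beta^tx),\qquad 0=\alpha_1<\alpha_2<\dots<\alpha_{c-1}<\alpha_c=\infty. \tag{1.1}$$

The parameter is $\theta=(\alpha,\beta)$, with $\alpha=(\alpha_2,\dots,\alpha_{c-1})$. The data-augmentation (DA) procedure of Albert and Chib (1993) attaches to each observation a latent variable $z\sim N(-\beta^tx,1)$, whose position among the cutpoints determines $y$. With $n$ observations, the latent variables pin down the cutpoints much more tightly than the posterior scale $n^{-1/2}$, and the chain hardly moves.

The parameter-expanded DA (PX-DA) procedure lets a group of working parameters move all the latent variables at once (Liu and Wu (1999), Meng and van Dyk (1999), Liu and Sabatti (2000)). The usual group is $z\mapsto\gamma z$. Kamatani (2014b, c) showed that it removes the local degeneracy for $c=3$ but not for $c\ge4$, since it leaves $\alpha_3/\alpha_2$ unchanged. Kamatani (2014c) therefore turned to a hybrid procedure with Metropolis steps.

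One could instead change the group. For example, the maps $z\mapsto\gamma_1z^{\gamma_2}$ on $z>0$ move two cutpoints independently. One could also give each observation further latent coordinates for the group to act on. Hobert and Marchev (2008) studied the best working prior for a given group. The question of what can be achieved by choosing the group seems not to have been asked.

We answer it in terms of local consistency (Kamatani (2014a)), which says that any number of iterations tending to infinity with $n$ is enough. We consider Lie groups acting smoothly on an $N$-dimensional latent variable, by an action that involves neither the data nor $\theta$. The working prior is fixed and proper, or Haar with an eventually proper posterior. Theorem 3.1 states the following.

- A locally consistent PX-DA procedure of this kind exists if and only if $c\le N+4$.
- One whose group preserves the domain of the latent variable exists if and only if $c\le5$, whatever $N$ is.

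Thus five categories can be handled with the original latent variable, and each further category costs exactly one more latent coordinate.

For $N=1$, the obstruction is explained by a theorem of Lie (1880): a finite-dimensional transitive Lie algebra of vector fields on a line has dimension at most three. For $N\ge2$ the dimension is unbounded, and the group need not act on the cutpoints at all. We use the rank of the group instead. The closest results concern algebraic groups that are transitive on generic $k$-tuples of a variety (Popov (2007), Borovik and Cherlin (2008), Freitag and Moosa (2025)). We borrow from that literature the reduction to primitive actions, but we need a bound for tuples taken from a subvariety that is not invariant.

Section 2 contains the geometric results and the two extremal examples. Section 3 applies them to the model (1.1), and Section 4 discusses the scope of the result.

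## 2. Some properties of group actions

Let $W$ be a smooth $N$-dimensional manifold, and let a Lie group $G$ act smoothly on $W$. Both are second countable, and neither has to be connected. We use the same letter for an element $X$ of the Lie algebra $\mathfrak g$ and for the vector field it generates. Let $\Omega\subset W$ be open, and let $\zeta:\Omega\to\mathbb R$ be a smooth submersion whose image contains a dense subset of $(0,\infty)$. Put

$$L_t=\{w\in\Omega;\ \zeta(w)=t\},\qquad A_t=\{w\in\Omega;\ \zeta(w)\le t\}.$$

We call $L_t$ a leaf. In the application, the leaves are the boundaries between categories.

### 2.1. The movable directions

Let $\Delta$ be the set of $a=(a_1,\dots,a_k)\in\zeta(\Omega)^k$ with $0<a_1<\dots<a_k$. For $a\in\Delta$, put

$$E(a)=\{(X,\lambda)\in\mathfrak g\times\mathbb R^k;\ X\zeta=\lambda_j\text{ on }L_{a_j},\ j=1,\dots,k\}, \tag{2.1}$$

and let $D(a)$ be the projection of $E(a)$ to $\mathbb R^k$. We call $a$ *regular* if $\dim E$ and $\dim D$ are constant near $a$. We say that $G$ *moves $k$ leaves* if $D(a)=\mathbb R^k$ at every regular point.

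LEMMA 2.1 (Existence of a first integral). *The regular points form an open dense subset of $\Delta$, and near each of them $E$ and $D$ are smooth vector bundles. If $G$ does not move $k$ leaves, there are a non-empty open set $O$ of regular points and a smooth $\varphi:O\to\mathbb R$ such that $\nabla\varphi(a)$ is non-zero and orthogonal to $D(a)$ for all $a\in O$.*

PROOF. The space $E(a)$ is cut out by finitely many independent equations $X\zeta(w)=\lambda_j$ with $w\in L_{a_j}$. Since $\zeta$ is a submersion, these points $w$ can be continued smoothly in $a$. Hence $\dim E$ is upper semicontinuous, and $E$ is a smooth bundle on the open dense set where its dimension is locally constant. On this set $\dim D$ is lower semicontinuous. This gives the first claim.

A smooth pair $(X(a),\lambda(a))$ is a section of $E$ exactly when the vector field $\sum_j\lambda_j(a)\partial_{a_j}+X(a)$, in the variables $(a,w)$, is tangent to all the hypersurfaces $\{\zeta(w)=a_j\}$. The bracket of two such fields has the same form and the same tangency. So $D$ is involutive, and Frobenius' theorem gives $\varphi$ near any regular point where $D\ne\mathbb R^k$. □

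### 2.2. Transitivity on a subvariety

In this subsection, groups are complex linear algebraic groups and the topology is the Zariski topology. Write $\operatorname{rk}S$ for the dimension of a maximal torus of $S$. Write $\operatorname{srk}S$ for the rank of a maximal semisimple subalgebra of its Lie algebra. Neither increases on passing to a subgroup or a quotient. We use the following standard facts.

- (F1) The orbits of a unipotent group on an affine variety are closed (Borel (1991), 4.10).
- (F2) A connected closed subgroup of a connected semisimple group is either reductive or contained in a proper parabolic subgroup (Humphreys (1975), 30.3).
- (F3) The quotient of a reductive group by a closed reductive subgroup is affine (see Richardson (1977)).
- (F4) For a complex Lie algebra $\mathfrak a$ of matrices, the smallest algebraic group whose Lie algebra contains $\mathfrak a$ has derived Lie algebra $[\mathfrak a,\mathfrak a]$ (Borel (1991), 7.9).

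Let $S$ act on a variety $M$, and let $C\subset M$ be an irreducible locally closed subvariety. We say that $S$ is *$k$-transitive along $C$* if a non-empty open subset of $C^k$ lies in one $S$-orbit of $M^k$.

LEMMA 2.2 (Transitivity requires rank). *If $\dim C\ge1$ and $S$ is $k$-transitive along $C$, then $\operatorname{srk}S\ge k-2$.*

PROOF. We use induction on $\dim S+\dim M$, and may assume $k\ge3$.

If finitely many orbits cover a non-empty open subset of $C^k$, then by irreducibility one of them contains such a subset. So we may assume that $S$ is connected. After shrinking $C$, we may replace $M$ by the orbit $S/H$ containing $C$. We may also assume that $H$ is connected, by passing to the finite cover $S/H^\circ$ and to a component of the preimage of $C$ that dominates $C$.

Let $U\subset C^k$ be a non-empty open set lying in one orbit. Fix $(o_1,\dots,o_k)\in U$ with distinct entries, and take $o_1$ as the base point, so that $H$ is its stabilizer. The induction hypothesis settles three cases.

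(a) Suppose that $H$ contains a non-trivial connected closed normal subgroup of $S$. Then we divide by this subgroup.

(b) Suppose that $H\subsetneq H'\subsetneq S$ for a connected closed subgroup $H'$. If the image of $C$ in $S/H'$ is not a point, $S$ is $k$-transitive along its closure. If it is a point, then $C\subset H'/H$, and every element carrying a point of $C$ into $C$ belongs to $H'$. So $H'$ is $k$-transitive along $C$.

(c) Suppose that $\operatorname{srk}H<\operatorname{srk}S$. The fibre of $U$ over $o_1$ shows that $H$ is $(k-1)$-transitive along $C$. Hence $\operatorname{srk}S\ge\operatorname{srk}H+1\ge k-2$.

Assume that none of these cases occurs. We claim that

$$M\text{ is affine},\qquad \operatorname{rk}S\le\operatorname{srk}S+1. \tag{2.2}$$

If $S$ is semisimple, its proper parabolic subgroups have smaller semisimple rank, so none contains $H$. Then (F2) and (F3) give (2.2).

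If $S$ is reductive but not semisimple, it has a one-dimensional central torus $Z$. Since (a) and (b) are excluded, $S=ZH$. Then $H$ is normal, hence trivial, and $S=M=Z$ satisfies (2.2).

Otherwise, take a minimal non-trivial connected closed normal subgroup $V$ inside the centre of the unipotent radical. It is a vector group, and again $S=VH$. The subgroup $V\cap H$ is connected and normal in $S$, hence trivial. So $M\cong V$. The linear action of $H$ on $V$ is irreducible, and its kernel is normal in $S$, hence finite. By Lie's theorem the radical of $H$ acts by scalars, so it has dimension at most one. This proves (2.2).

Now let $S_j$ be the stabilizer of $(o_1,\dots,o_j)$. For $1\le j<k$, the orbit $S_jo_{j+1}$ contains a dense subset of $C$. Its closure therefore contains $o_1$, which is fixed by $S_j$ and different from $o_{j+1}$. So this orbit is not closed.

It follows that $\operatorname{rk}S_{j+1}<\operatorname{rk}S_j$, by a classical argument. Suppose that a maximal torus $T$ of $S_j$ fixed $o_{j+1}$, and let $B\supset T$ be a Borel subgroup of $S_j$. Then $Bo_{j+1}$ would be an orbit of the unipotent radical of $B$, hence closed by (F1). Since $S_j/B$ is complete, $S_jo_{j+1}$ would be closed too.

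Thus $\operatorname{rk}S\ge\operatorname{rk}S_1\ge k-1$, and (2.2) completes the induction. □

### 2.3. Bounds for the number of leaves

The next fact is known for analytic vector fields; see Azad *et al.* (2017). We give a proof for smooth ones.

LEMMA 2.3. *Let $\mathfrak s$ be a complex semisimple Lie algebra of smooth complex vector fields on a non-empty open subset of $\mathbb R^N$. If no non-zero element vanishes on a non-empty open set, the rank of $\mathfrak s$ is at most $N$.*

PROOF. Suppose that a Cartan subalgebra $\mathfrak t$ has dimension greater than $N$. Work near a point $w_0$ where the values of $\mathfrak t$ span a space of maximal dimension $m\le N$. Choose $H_1,\dots,H_m\in\mathfrak t$ that are pointwise independent there, and $H\in\mathfrak t$ outside their linear span. Then $H=\sum f_iH_i$ for smooth functions $f_i$, and commutativity gives $H_lf_i=0$ for all $l,i$.

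Choose a root $\chi$ that does not vanish on $H-\sum f_i(w_0)H_i$, and a root vector $Y$ for $\chi$. Expanding $[H,Y]=\chi(H)Y$ gives

$$\Big(\chi(H)-\sum_if_i\chi(H_i)\Big)Y=-\sum_i(Yf_i)H_i.$$

The factor on the left does not vanish near $w_0$, so there $Y$ is a pointwise combination of the $H_i$. Hence $Yf_i=0$. The same identity now shows that $Y=0$ near $w_0$, a contradiction. □

PROPOSITION 2.1. *If $G$ moves $k$ leaves, then $k\le N+2$.*

PROOF. Assume $k\ge2$. Consider coordinate boxes $J\times U\subset\Omega$ in which $\zeta$ is the first coordinate and $J\subset(0,\infty)$ is an open interval. Choose one for which the Lie algebra $\mathfrak l$ of restricted vector fields has the smallest dimension. Then no non-zero element of $\mathfrak l$, or of its complexification $\mathfrak l_{\mathbb C}$, vanishes on a non-empty open subset of the box.

Put $\mathfrak h_t=\{Y\in\mathfrak l;\ Y\zeta=0\text{ on }\{t\}\times U\}$. As in Lemma 2.1, we can shrink $J$ so that $\mathfrak h_t$ has constant dimension $r$ and is smooth in $t$. Regard $\mathfrak h_t$ as a point of the Grassmannian $M$ of $r$-dimensional subspaces of $\mathfrak l_{\mathbb C}$.

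By the descending chain condition, we can shrink $J$ further so that all its open subintervals have images with the same Zariski closure $C\subset M$. This $C$ is irreducible, because when two closed sets cover $J$, one of them contains an interval.

Take an open cube of regular points in $J^k$, and a point $a$ of it. Since $D(a)=\mathbb R^k$, we have $\mathfrak h_{a_1}\ne\mathfrak h_{a_2}$. So $\dim C\ge1$.

Let $a(s)$, $0\le s\le1$, be a segment in the cube starting at $a$. Choose a smooth $X(s)$ with $(X(s),\dot a(s))\in E(a(s))$, and restrict it to the box. If $Y(s)\in\mathfrak h_{a_j(s)}$ is smooth, the fields $\partial_s+X(s)$ and $Y(s)$ are both tangent to $\{\zeta=a_j(s)\}$. So is their bracket, that is,

$$\dot Y(s)+[X(s),Y(s)]\in\mathfrak h_{a_j(s)}.$$

Consequently the solution of $\dot T=-(\operatorname{ad}X(s))T$, $T(0)=\mathrm{id}$, satisfies $T(s)\mathfrak h_{a_j}=\mathfrak h_{a_j(s)}$ for every $j$.

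Let $S$ be the smallest algebraic subgroup of $GL(\mathfrak l_{\mathbb C})$ whose Lie algebra contains $\operatorname{ad}\mathfrak l_{\mathbb C}$. It contains $T(s)$, so the image of the cube lies in one $S$-orbit of $M^k$. This image is Zariski dense in $C^k$, and an orbit is open in its closure. Hence $S$ is $k$-transitive along $C$.

Lemma 2.2 gives $\operatorname{srk}S\ge k-2$. By (F4) and Levi's theorem, $\mathfrak l_{\mathbb C}$ has a semisimple subalgebra of rank at least $k-2$. Lemma 2.3 gives $k-2\le N$. □

When $\Omega$ is invariant, the group preserves inclusions between subsets of $\Omega$, and this leads to a bound free of $N$. The proof uses limits of normalized linear maps, a device from Furstenberg (1976).

PROPOSITION 2.2. *If $\Omega$ is $G$-invariant and $G$ moves $k$ leaves, then $k\le3$.*

PROOF. Suppose $k\ge4$. For a Borel set $A\subset\Omega$, let $\mathfrak h(A)$ be the space of $X\in\mathfrak g$ such that $X1_A=0$ as a distribution on $\Omega$. Then $\mathfrak h(gA)=\operatorname{Ad}_g\mathfrak h(A)$, and

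$$\mathfrak h_t:=\mathfrak h(A_t)=\{X;\ X\zeta=0\text{ on }L_t\}.$$

Moreover,

$$1_{B_m}\to1_B\text{ a.e.},\quad X_m\in\mathfrak h(B_m),\quad X_m\to X\quad\Longrightarrow\quad X\in\mathfrak h(B). \tag{2.3}$$

Choose an open interval $J\subset\zeta(\Omega)\cap(0,\infty)$ on which $\dim\mathfrak h_t=r$ is constant. Let $v(t)\in\bigwedge^r\mathfrak g$ represent $\mathfrak h_t$. Shrink $J$ so that the vectors $v(t)$ span the same space $V$ on every open subinterval. As in the previous proof, there are $p<q$ in $J$ with $\mathfrak h_p\ne\mathfrak h_q$.

Take disjoint closed neighbourhoods $\mathcal N_p,\mathcal N_q$ of these two points of the Grassmannian. By (2.3), for all small $\eta>0$ and for $t\in\{p,q\}$,

$$A_{t-\eta}\subset A\subset A_{t+\eta},\quad\dim\mathfrak h(A)\ge r\quad\Longrightarrow\quad\dim\mathfrak h(A)=r,\quad\mathfrak h(A)\in\mathcal N_t. \tag{2.4}$$

Choose a regular point $a$ with $a_1,a_2\in J$ within $\eta$ of $p$ and $a_3,a_4\in J$ within $\eta$ of $q$. Let $a(s)$ be a short segment of regular points that lowers $a_2$ to $a_2'$ and keeps the other coordinates. Choose $X(s)$ as in the previous proof. Its flow is given by elements of $G$, and so stays in $\Omega$. By tangency, the sign of $\zeta-a_j(s)$ is constant along each trajectory. We obtain $g\in G$ with

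$$gA_{a_2}=A_{a_2'},\qquad gA_{a_j}=A_{a_j}\quad(j=1,3,4).$$

The sets $g^mA_{a_2}$ decrease to a set $B\supset A_{a_1}$. For $t\in(a_2',a_2)$ we have $g^{m+1}A_{a_2}\subset g^mA_t\subset g^mA_{a_2}$, so $g^mA_t$ also tends to $B$. By (2.3) and (2.4),

$$\operatorname{Ad}_g^m\mathfrak h_t\to\mathfrak h(B)\in\mathcal N_p\qquad(a_2'<t<a_2). \tag{2.5}$$

Let $T_m$ be the restriction of $\bigwedge^r\operatorname{Ad}_g^m$ to $V$. Along a subsequence, $T_m/\|T_m\|\to T\ne0$. By (2.5), $Tv(t)$ lies on the line representing $\mathfrak h(B)$ for $a_2'<t<a_2$. These $v(t)$ span $V$, so this line is the image of $T$.

The $v(t)$ with $a_3<t<a_4$ also span $V$, so $Tv(t)\ne0$ for one of them. For this $t$, $\mathfrak h(g^mA_t)\to\mathfrak h(B)\in\mathcal N_p$ along the subsequence. But $A_{a_3}\subset g^mA_t\subset A_{a_4}$, so (2.4) keeps $\mathfrak h(g^mA_t)$ in $\mathcal N_q$. This is a contradiction. □

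### 2.4. Examples

Both bounds are attained. The examples satisfy the following condition, in which $a_0=a_0'=0$.

**(T)** There is a smooth $G$-valued map $h=h(a,a')$, defined on an open subset of $\Delta\times\Delta$ that contains $(a,a)$ for almost every $a$, such that $h(a,a)=e$ and, whenever $w\in\Omega$ and $hw\in\Omega$,

$$\zeta(w)\le a_j\iff\zeta(hw)\le a_j'\qquad(j=0,\dots,k).$$

*Example 2.1* (Invariant domain). Let $W=\Omega=\mathbb R\setminus\{0\}$ and $\zeta(z)=z$. The action of $SL_2(\mathbb R)$ on the directions $(\cos s,\sin s)$ lifts to an action of its universal cover $G$ on $s\in\mathbb R$. Each $g$ is increasing, and $gs-s$ is $\pi$-periodic in $s$. Let $G$ act in this way on $z=e^s>0$, and trivially on $z<0$. On $z>0$ the generators are

$$z\,\partial_z,\qquad z\cos(2\log z)\,\partial_z,\qquad z\sin(2\log z)\,\partial_z,$$

the first of which is the usual rescaling.

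Three distinct points of the projective line can be sent to any nearby triple by a unique element near the identity, which depends smoothly on the two triples. The numbers $\log a_j$ are distinct modulo $\pi$ for almost every $a$. So (T) holds for $k=3$, and also for $k<3$ by adding dummy points. For $N>1$, multiply $W$ by $\mathbb R^{N-1}$ with the trivial action.

*Example 2.2* (The latent variable as a root). Let $W_+$ be the $N$-sphere of non-zero real polynomials of degree at most $N$, taken modulo positive scalars. The group $G=SL_{N+1}(\mathbb R)$ acts on the coefficients. For $r\in[0,1]$ and $u\in[-1/N,1/N]^{N-1}$, put

$$w_{r,u}(t)=(t-r)q_u(t),\qquad q_u(t)=1+u_1t+\dots+u_{N-1}t^{N-1}.$$

Since $q_u>0$ on $[0,1]$, the number $r$ is the only root in $[0,1]$, and it is simple. Also $q_u(0)=1$ fixes the scale. Hence $(r,u)$ is a smooth coordinate system on a neighbourhood of the closed box. Let $\Omega_+\subset W_+$ be the image of the open box, and on it put

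$$\zeta=\tau(r):=r^5/(1-r).$$

Let $W_-=(-\infty,0)\times\mathbb R^{N-1}$, with the trivial action and with $\zeta$ the first coordinate. Set $W=W_+\sqcup W_-$ and $\Omega=\Omega_+\sqcup W_-$.

Put $t_j=\tau^{-1}(a_j)$. For $w\in\Omega_+$ we have $\zeta(w)\le a_j$ if and only if $w(t_j)\ge0$, so the leaves are pieces of hyperplanes. By the Vandermonde determinant, the evaluations at $N+2$ distinct points form a projective frame of the dual space. Hence, for $t'$ near $t$, there is a unique $h$ near the identity such that

$$(hw)(t_j')=\kappa_j\,w(t_j)\qquad(j=1,\dots,N+2)$$

for all polynomials $w$, with constants $\kappa_j>0$. It depends smoothly on $(t,t')$. So (T) holds for $k=N+2$, and for smaller $k$ by adding dummy points.

## 3. Application to the cumulative probit model

### 3.1. The model and the procedures

We keep the setting of Kamatani (2014c). The covariates are independent and identically distributed, with a compact support that spans $\mathbb R^p$. The prior is the standard normal distribution restricted to the parameter set $\Theta\subset\mathbb R^d$, $d=p+c-2$. Write $\mathcal Y_n=(x^i,y^i)_{i\le n}$ for the data and $\Pi_n$ for the posterior distribution.

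By Lemma 3.7 of that paper, the Fisher information $I(\theta)$ is non-singular, and there is an estimator $\hat\theta_n$ such that, under every true value $\theta$,

$$\sqrt n(\hat\theta_n-\theta)=O_P(1),\qquad\big\|\Pi_n-N(\hat\theta_n,n^{-1}I(\theta)^{-1})\big\|_{TV}=o_P(1). \tag{3.1}$$

Let $\mathbb P_n$ be the law under which the data follow the prior predictive distribution and the chain $\theta_0,\theta_1,\dots$ starts from $\Pi_n$. Equivalently, $\theta_0$ follows the prior and the data are a sample from the model at $\theta_0$. In particular, (3.1) holds under $\mathbb P_n$ with $\theta=\theta_0$.

Put $\vartheta_m=\sqrt n(\theta_m-\hat\theta_n)$. A procedure is *locally consistent* if

$$\frac1{M_n}\sum_{m=0}^{M_n-1}\psi(\vartheta_m)-\int\psi\big(\sqrt n(\theta-\hat\theta_n)\big)\Pi_n(d\theta)=o_{\mathbb P_n}(1) \tag{3.2}$$

for every $M_n\to\infty$ and every continuous $\psi$ with compact support.

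DEFINITION 3.1. An *$N$-dimensional expansion* consists of $(W,G,\Omega,\zeta)$ as in Section 2, together with a probability measure $\nu$ on $\Omega$ that has a continuous positive density and under which $\zeta\sim N(0,1)$. It is *invariant* if $\Omega$ is $G$-invariant.

Given an expansion, the augmented model is

$$w\mid x\sim\exp\{-\beta^tx\,\zeta(w)-(\beta^tx)^2/2\}\,\nu(dw),\qquad y\le j\iff\zeta(w)\le\alpha_j. \tag{3.3}$$

Thus $z=\zeta(w)$ is the latent variable of Albert and Chib, and $w$ has $N-1$ further coordinates. The expanded model adds a working parameter $\gamma\in G$ with prior $\rho$, independent of everything else, and uses $\tilde w^i=\gamma w^i$ as latent data. The *PX-DA procedure* iterates

$$\begin{cases}\textbf{simulate }\gamma\sim\rho,\text{ and }w^1,\dots,w^n\text{ from (3.3) given }\theta_m,\mathcal Y_n,\\ \textbf{set }\tilde w^i=\gamma w^i\quad(i=1,\dots,n),\\ \textbf{simulate }(\theta_{m+1},\gamma')\text{ from the posterior of }(\theta,\gamma)\text{ given }(\tilde w^i)_{i\le n},\mathcal Y_n.\end{cases}$$

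We call $\rho$ *admissible* in two cases. In the first, $\rho$ is a probability measure that does not depend on $n$. In the second, $\rho$ is a right Haar measure, and almost surely the posterior in the last step is proper for all large $n$.

In the Haar case, left translations multiply $\rho$ by constants. So the conditional law of $(\theta_{m+1},\gamma'^{-1}\gamma)$ does not depend on $\gamma$, and one takes $\gamma=e$. This is the Haar PX-DA procedure of Liu and Wu (1999) and Hobert and Marchev (2008). When the posterior is improper, we keep $\gamma'=\gamma$ and update only $\theta$.

### 3.2. Construction of locally consistent procedures

LEMMA 3.1. *Assume (T) with $k=c-2$. Assume that the family of laws of $(x,\gamma w)$, indexed by $(\beta,\gamma)$, is differentiable in quadratic mean at every $(\beta,e)$. If $\rho$ is a probability measure with a continuous positive density with respect to right Haar measure, the PX-DA procedure is locally consistent.*

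PROOF. Write $\theta=\theta_0$. For uniformly bounded functions $f_n=f_n(\theta,\mathcal Y_n)$, extended by zero outside $\Theta$, put $\bar f_n=\mathbb E_n[f_n\mid(\tilde w^i)_{i\le n},\mathcal Y_n]$. We first show that

$$\mathbb E_n[(f_n-\bar f_n)^2]\to0\quad\Longrightarrow\quad f_n-\mathbb E_n[f_n\mid\mathcal Y_n]=o_{\mathbb P_n}(1). \tag{3.4}$$

Fix $v\in\mathbb R^d$, and put

$$\theta^*=(\alpha^*,\beta^*)=\theta+n^{-1/2}v,\qquad h=h(\alpha,\alpha^*),\qquad\gamma^*=\gamma h^{-1}.$$

For almost every $\theta$, these are defined for all large $n$. Where it is defined, the map $(\theta,\gamma)\mapsto(\theta^*,\gamma^*)$ is injective and preserves the product of Lebesgue measure and right Haar measure.

Let $\mathbb Q_n$ be the measure obtained from the joint density of $(\theta,\gamma,(\tilde w^i),\mathcal Y_n)$ by substituting $(\theta^*,\gamma^*)$ for $(\theta,\gamma)$. We give it density zero where the substitution is undefined. By a change of variables,

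$$\int\big(f_n(\theta^*,\mathcal Y_n)-\bar f_n\big)^2d\mathbb Q_n\le\mathbb E_n[(f_n-\bar f_n)^2]\to0. \tag{3.5}$$

Consider the ratio of the densities of $\mathbb Q_n$ and $\mathbb P_n$. The factor coming from the priors tends to one. Under $(\theta^*,\gamma^*)$ the unexpanded latent variables are $(\gamma^*)^{-1}\tilde w^i=hw^i$. By (T), they give the same responses $y^i$ whenever they lie in $\Omega$. The remaining factor is therefore the likelihood ratio of $(x^i,w^i)_{i\le n}$ for the parameter $(\beta^*,h^{-1})$ against $(\beta,e)$.

Differentiability in quadratic mean implies local asymptotic normality (Theorem 7.2 of van der Vaart (1998)), so the logarithm of this ratio is $O_{\mathbb P_n}(1)$. Hence events whose $\mathbb Q_n$-measure tends to zero also have $\mathbb P_n$-probability tending to zero. With (3.5), this gives

$$f_n(\theta+n^{-1/2}v,\mathcal Y_n)-f_n(\theta,\mathcal Y_n)=o_{\mathbb P_n}(1).$$

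By bounded convergence, the integral of the absolute difference over $|v|\le R$ is $o_{\mathbb P_n}(1)$ for every $R$. By (3.1), the posterior distribution in the coordinate $v$ is close in total variation to a normal law with a tight mean and covariance $I(\theta)^{-1}$. Integrating against it and letting $R\to\infty$ proves (3.4).

Let $K_n$ be the transition operator on square integrable functions of $(\theta,\mathcal Y_n)$. As for any DA procedure, it is a positive self-adjoint contraction, and $\langle f,(1-K_n)f\rangle=\mathbb E_n[(f-\bar f)^2]$.

Let $\psi_n$ be $\psi(\sqrt n(\theta-\hat\theta_n))$ minus its posterior mean. Put $m_n=\lfloor\sqrt{M_n}\rfloor$ and $f_n=K_n^{m_n}\psi_n$. The spectral theorem gives

$$\langle f_n,(1-K_n)f_n\rangle\le\|\psi_n\|_2^2/(2m_n+1)\to0.$$

So $\|f_n\|_2\to0$ by (3.4). The second moment of the left side of (3.2) is at most

$$\frac{2m_n}{M_n}\|\psi_n\|_2^2+\|\psi_n\|_2\|f_n\|_2,$$

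which tends to zero. □

PROPOSITION 3.1. *A locally consistent PX-DA procedure with a fixed proper working prior can be built on Example 2.1 if $c\le5$, and on Example 2.2 if $c\le N+4$.*

PROOF. By Lemma 3.1, it remains to choose $\nu$ and to check differentiability in quadratic mean. Put $b=\beta^tx$, which is bounded when $\beta$ is bounded. On $\{\zeta<0\}$ we give $\nu$ the standard normal density. There the action is trivial, and we have part of a normal location family.

In Example 2.1, take $\nu$ standard normal throughout. On $z>0$, the square root of the density of $s=\log z$ is $\{\Phi'(e^s+b)e^s\}^{1/2}$. This function and its first derivatives are $O(e^{-|s|/2})$, locally uniformly in $b$. Since $gs-s$ is smooth and periodic in $s$, the same bound holds for the transformed root density and its derivatives in $(b,g)$, for $g$ near $e$. Dominated convergence gives the claim.

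In Example 2.2, choose $\nu$ on $\Omega_+$ so that the density of $(r,u)$ given $x$ is

$$\Phi'(\tau(r)+b)\,\frac{r^4(5-4r)}{(1-r)^2}\,\prod_{l=1}^{N-1}C_N(1-N^2u_l^2)^4.$$

Here $C_N$ normalizes the density of $u_l$, and the middle factor is $\tau'(r)$. The square root of this density, extended by zero outside the box, is continuously differentiable in $(b,r,u)$. So the root density of $\gamma w$ is continuously differentiable in $(b,\gamma,w)$, with $w$ in the compact manifold $W_+$. The claim follows. □

### 3.3. Local degeneracy for many categories

Consider one stationary step from $\theta=(\alpha,\beta)$ to $\theta'=(\alpha',\beta')$, and put $g=\gamma'^{-1}\gamma$.

LEMMA 3.2. *Let $\rho$ be admissible. Then $(\theta',(gw^i)_{i\le n},\mathcal Y_n)$ has the same law as $(\theta,(w^i)_{i\le n},\mathcal Y_n)$, and the laws of $g$, $n=1,2,\dots$, are tight in $G$.*

PROOF. If $\rho$ is a probability measure, $(\theta,\gamma)$ and $(\theta',\gamma')$ have the same conditional law given $(\tilde w^i)$ and $\mathcal Y_n$. Both claims follow, since $gw^i=\gamma'^{-1}\tilde w^i$ and both $\gamma$ and $\gamma'$ have law $\rho$.

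In the Haar case, let $\mathbb M$ be the $\sigma$-finite joint measure obtained by distributing $\gamma$ according to $\rho$, with an infinite sequence of observations. The last step of the procedure preserves the $\mathbb M$-distribution of $(\theta,\gamma,(\tilde w^i)_{i\le n},\mathcal Y_n)$. Also $\gamma'=\gamma g^{-1}$, and the conditional law of $(\theta',g,(w^i),\mathcal Y_n)$ does not depend on $\gamma$. Right invariance of $\rho$ gives the first claim.

Fix a compact neighbourhood $K_0$ of $e$, and $\eta>0$. By admissibility, almost everywhere the marginal density of $(x^i,y^i,\tilde w^i)_{i\le l}$ is finite for some $l$. So there is an event $F$, determined by finitely many of these triples, with

$$\mathbb M(F)<\infty,\qquad\mathbb M(\{\gamma\in K_0\}\setminus F)<\eta.$$

Choose a compact $K$ with $\mathbb M(F,\gamma\notin K)<\eta$. For large $n$, this measure equals $\mathbb M(F,\gamma'\notin K)$. Hence $\mathbb P_n(g\notin K^{-1}K_0)\le2\eta/\rho(K_0)$. □

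We now use Section 2.1 with $k=c-2$ and $a=\alpha$, indexing the coordinates by $j=2,\dots,c-1$.

LEMMA 3.3 (Direction of one step). *If $\rho$ is admissible, then*

$$\sqrt n\,\operatorname{dist}\big(\alpha'-\alpha,D(\alpha)\big)\,1_{\{\alpha\text{ regular}\}}=o_{\mathbb P_n}(1).$$

PROOF. Realize $\theta$ and the infinite sample $(x^i,w^i,y^i)$ on one probability space for all $n$. By Lemma 3.2 and (3.1), $\sqrt n(\theta'-\theta)$ is tight.

Let $\mu_\theta$ be the law of $(w,y)$ under (3.3). It is continuous in $\theta$. The empirical measure of $(w^i,y^i)_{i\le n}$ converges weakly to $\mu_\theta$ almost surely. By Lemma 3.2, the empirical measure of $(gw^i,y^i)_{i\le n}$ converges to $\mu_\theta$ in probability. Arguing along subsequences, we may assume that it converges almost surely as well.

Condition on $\theta$, with $\alpha$ regular. Let $\Gamma\subset G$ be the subgroup that preserves $\mu_\theta$ when acting on $w$, and let $\sigma_1,\sigma_2,\dots$ be dense in $\Gamma$. For each $l$, the pairs $(\sigma_lw^i,y^i)$ form a sample from $\mu_\theta$.

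Put $\delta_n=n^{-2/3}$, and fix a countable base of $\Omega$. If a member $B$ of the base meets $L_{\alpha_j}$, each of the two sides of that leaf in $B\cap\{|\zeta-\alpha_j|\le\delta_n\}$ has probability at least a constant times $\delta_n$. By the Borel–Cantelli lemma, the following holds almost surely. For every such $B$ and $j$, all large $n$ and all $l\le n$, there are $i_-,i_+\le n$ with

$$\sigma_lw^{i_\pm}\in B,\qquad|\zeta(\sigma_lw^{i_\pm})-\alpha_j|\le\delta_n,\qquad y^{i_-}\le j<y^{i_+}. \tag{3.6}$$

Fix an outcome with all these properties. By tightness, it is enough to exclude a subsequence along which $g$ converges and, for some $R>0$,

$$|\alpha'-\alpha|\le Rn^{-1/2},\qquad\operatorname{dist}(\alpha'-\alpha,D(\alpha))\ge R^{-1}n^{-1/2}. \tag{3.7}$$

The convergence of the two empirical measures shows that the limit of $g$ belongs to $\Gamma$. So $g=h\sigma_l$ with $l=l(n)\le n$ and $h\to e$.

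Let $\mathfrak k=\{Y;\ (Y,0)\in E(\alpha)\}$, and let $\mathfrak m$ be a linear complement of $\mathfrak k$ in $\mathfrak g$. Write $h=\exp(X)\exp(Y)$, where $X\in\mathfrak m$ and $Y\in\mathfrak k$ tend to zero. Put $s_n=|X|+|\alpha'-\alpha|$. By (3.7), $\delta_n=o(s_n)$. Along a further subsequence,

$$s_n^{-1}(X,\alpha'-\alpha)\to(X^*,\lambda)\ne0.$$

Fix $j$ and $w\in L_{\alpha_j}$. Using (3.6) with $B$ shrinking slowly to $w$, we get points $w_n^\pm=\sigma_lw^{i_\pm}$ that tend to $w$. The flow of $Y$ preserves $L_{\alpha_j}$ near $w$, so $\zeta(\exp(Y)w_n^\pm)=\alpha_j+O(\delta_n)$. Taylor's formula then gives

$$\zeta(gw^{i_\pm})=\zeta(hw_n^\pm)=\alpha_j+X\zeta(w)+o(s_n).$$

On the other hand, Lemma 3.2 and (3.6) give $\zeta(gw^{i_-})\le\alpha_j'<\zeta(gw^{i_+})$. Subtracting $\alpha_j$ and dividing by $s_n$, we obtain $X^*\zeta(w)=\lambda_j$.

Thus $(X^*,\lambda)\in E(\alpha)$. We have $\lambda\ne0$, since otherwise $X^*\in\mathfrak k\cap\mathfrak m=\{0\}$. So $(\alpha'-\alpha)/|\alpha'-\alpha|$ converges to a vector of $D(\alpha)$, which contradicts (3.7). □

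Write $\alpha^{(m)}$ for the cutpoint vector of $\theta_m$.

THEOREM 3.1. *Consider the setting of Section 3.1, with $c\ge3$ and $N\ge1$.*

(i) *There is an $N$-dimensional expansion with an admissible working prior whose PX-DA procedure is locally consistent if and only if $c\le N+4$.*

(ii) *There is an invariant such expansion if and only if $c\le5$.*

*Moreover, take any $N$-dimensional expansion with an admissible working prior. Suppose that $c>N+4$, or that it is invariant and $c>5$. Then there are a non-empty open set $O$ of cutpoint vectors and a function $\varphi$, smooth with non-vanishing gradient on $O$, such that for every fixed $m$,*

$$\sqrt n\,\big(\varphi(\alpha^{(m)})-\varphi(\alpha^{(0)})\big)\,1_O(\alpha^{(0)})=o_{\mathbb P_n}(1). \tag{3.8}$$

PROOF. The existence statements follow from Proposition 3.1.

Under either condition of the last part, Propositions 2.1 and 2.2 show that $G$ does not move $c-2$ leaves. Take $O$ and $\varphi$ from Lemma 2.1, and extend $\varphi$ by zero. For fixed $m$, the sequence $\sqrt n(\theta_m-\theta_0)$ is tight. Lemma 3.3, stationarity and the continuity of $\nabla\varphi$ on the open set $O$ therefore give

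$$\sqrt n\,\nabla\varphi(\alpha^{(0)})^t(\alpha^{(m)}-\alpha^{(0)})\,1_O(\alpha^{(0)})=o_{\mathbb P_n}(1). \tag{3.9}$$

Taylor's formula yields (3.8).

Choose $M_n\to\infty$ so slowly that (3.9) holds for the maximum of the absolute values over $m<M_n$. The event $\{\alpha^{(0)}\in O\}$ has a fixed positive probability. On it, the points $\vartheta_0,\dots,\vartheta_{M_n-1}$ lie within $o_{\mathbb P_n}(1)$ of a hyperplane. If the procedure were locally consistent, (3.1) and (3.2) would make their empirical distribution converge in probability to $N(0,I(\theta_0)^{-1})$. This law is non-singular, so we have a contradiction. □

## 4. Discussion

The failure of the usual PX-DA procedure at four categories is due to the choice of the scale group. For invariant expansions, the failure at six occurs for every group. To go further, one needs at least $c-4$ latent coordinates, and the group must move their domain. In Example 2.2 the latent density vanishes at the boundary of that domain, so moving the boundary adds only finite Fisher information.

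The theorem concerns the number of iterations of a stationary chain, with the true value averaged over the prior. Its negative part gives degeneracy on an open set of true values, and the procedure may behave well at others. Its positive part assumes that the last step of the procedure is simulated exactly. In both examples this involves a non-standard distribution, of a dimension that does not depend on $n$. We make no claim about computing time.

Actions that depend on the data or on the current cutpoints are not covered, and neither are working priors that change with $n$. Hybrid procedures such as that of Kamatani (2014c) also lie outside the class. Theorem 3.1 shows that, with six or more categories and a scalar latent variable, some departure from this class is necessary.
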